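# A Trilemma for Federated Submodular Maximization: Quality, Query Efficiency, and Integrity of the Selected Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated submodular maximization, clients jointly select $r$ of $d$ elements. Known guarantees against Byzantine clients mainly bound the loss in objective value, whereas targeted attacks aim at which elements are selected. We ask how many bad clients it takes to replace a large share of the selected set. Client functions are monotone submodular with values in $[0,1]$, and the adversary picks its clients before the run. With unlimited local computation, the ratio $1-1/\mathrm e$, up to a small additive error, is compatible with a Byzantine rate of $\Theta(1/\log d)$ and no more. For explicit coverage functions this takes polynomial time. Our main theorem shows that for general functions accessed by value queries, efficient protocols do exponentially worse. Fix $\varepsilon>0$. For large $d$, every protocol making at most $2^{d^{1/8}}$ queries has an instance on which a $d^{-\Omega_\varepsilon(1)}$ fraction of the clients, merely by going mute, replaces almost every useful element of the output. If that attack displaces at most a share $\sigma$ of the budget, the approximation ratio is at most $1-\mathrm e^{-\sigma}+O(\varepsilon)$, and this curve is tight. The theorem allows a trusted server with a separate oracle for each client. More generally, if no element is worth more than $\Lambda/r$ to any client, where $1\le\Lambda\le d$, the best rate tolerable with polynomially many queries is $(\Lambda\log d)^{-\Theta(1)}$.

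## 1. Introduction

Federated submodular maximization (FSM) lets clients with private objectives agree on a small representative subset, for example the images that will be labeled and used for training [3]. Often the members of this subset matter as much as its score. An attacker who removes chosen items, or inserts its own, succeeds even if the score is unchanged. These are the Exclude and Include attacks of Tran, Truong, and Le [2].

In DeFSM [1], the same authors propose that the influence of bad clients should be limited by their count alone. They bound the share of bad updates in each round's aggregate and deduce a bound on the objective value. They also bound the mass of elements that no good client ever chooses. This leaves the rest of the output unprotected. Good clients respond to the current global solution, so a small push in one round may change their own choices in all later rounds.

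**Problem.** Can a count-based guarantee hold for the selected set itself? We want a protocol with near-optimal quality in which a small fraction $\beta$ of bad clients can replace only a small share of the output.

**Challenges.** Showing that one greedy rule is unstable is easy. Ruling out every efficient protocol is harder, because the federated setting offers strong defenses. A protocol can question clients separately, discard suspects, and rerun itself on any subpopulation. Hence a small perturbation of the average objective is not enough for a lower bound. All the good clients must have identical oracles with and without the attack, and must still lead the protocol to two different answers.

**Contributions.** We show that quality, query efficiency, and integrity of the output form a trilemma in the worst case. Any two are achievable, but not all three.

- *Integrity at a logarithmic rate.* An entropy-regularized protocol has ratio $1-1/\mathrm e$ up to an additive $\varepsilon$. Bad clients displace at most a share $\sqrt{\beta\ln(\mathrm e d/r)/\varepsilon}+\varepsilon$ of its output (Theorem 1). It runs in polynomial time for explicit coverage and facility-location functions, and in exponential time in general. The logarithm is necessary (Proposition 1).
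- *The trilemma.* Against any protocol with at most $2^{d^{1/8}}$ value queries, a polynomially small fraction of mute clients can replace essentially all the useful output (Theorem 3). In the worst case, such a protocol protects part of its budget no better than by leaving that part unused (Corollary 1). This is our main result.
- *Random committees are optimal up to the exponent.* If singleton values are at most $\Lambda/r$, consulting $O(\Lambda\log d)$ random clients tolerates a rate $\Omega(1/(\Lambda\log d))$ (Theorem 2). No accurate protocol with polynomially many queries tolerates more than a fixed positive power of this rate (Corollary 2).

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 defines displacement and gives the two protocols. Section 5 proves the trilemma, and Section 6 concludes.

## 2. Related Work

**Conventional submodular maximization.** Greedy attains $1-1/\mathrm e$ [4], which is optimal with polynomially many value queries [5]. Our lower bound uses two standard devices: a planted optimum that queries cannot detect [5, 6], and a set hidden behind a minimum of functions [7]. The closest precedent in spirit concerns truthful mechanisms. They attain $1-1/\mathrm e$ for coverage valuations [8], but Dughmi and Vondrák [9] show that for general submodular valuations they lose a polynomial factor with polynomially many value queries. Their argument also accumulates a gain over many levels. It relies on incentive constraints, which have no counterpart here.

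**Federated submodular maximization.** Rafiey [3] analyzes federated continuous greedy under bounded heterogeneity. RobustFSM [2] introduces targeted attacks and heuristic defenses. DeFSM [1] proves a value guarantee under bounded heterogeneity. None of these compares the attacked output with the attack-free output in a theorem.

**Stability of solutions.** McMeel and Yoshida [10] study the deletion of one ground-set element and prove instability for classes of greedy algorithms. Kumabe and Yoshida [11] give Lipschitz-continuous covering algorithms. For choosing a single item, Epasto et al. [12] show that the best Lipschitz constant of a soft-max is logarithmic in $d$. When elements arrive online and only constant recourse is allowed, the optimal ratio is $2/3$ with unlimited computation [13] and $2-\sqrt2$ with polynomially many queries [14]. Buchbinder, Naor, and Wajc [15] track changing objectives with competitive recourse. Those online algorithms know their previous solution, whereas an attacked protocol never sees the attack-free run. In our setting the computational gap is between $1-1/\mathrm e$ and an arbitrarily small constant.

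**Tools.** Our two protocols combine known ideas. The first uses a concave extension analyzed by Vondrák [16], rounding by independent draws as in [15], and the stability of strongly convex regularization [17]. The second uses multiplicative weights [18] with non-oblivious gradients [19, 20]. The main new construction is the one in Section 5.

## 3. Preliminaries

### 3.1 Submodular Functions

For a set function $h$ on a ground set $E$, write $h(e\mid S)=h(S\cup\{e\})-h(S)$. The function is monotone if these marginals are nonnegative. It is submodular if, for each $e$, they are nonincreasing in $S\subseteq E\setminus\{e\}$.

Write $g\succeq h$ if $g(e\mid S)\ge h(e\mid S)$ for all $S$ and $e$. Equivalently, $g-h$ is monotone. The following fact is classical [21].

**Lemma 1 (Gluing).** *If $g$ and $h$ are submodular and $g\succeq h$, then $u=\min\{g,h\}$ is submodular and $g\succeq u\succeq h$.*

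*Proof.* Considering the cases $g(S)\ge h(S)$ and $g(S)<h(S)$ gives
$$u(e\mid S)=\min\big\{g(e\mid S),\ h(e\mid S)+\max\{0,h(S)-g(S)\}\big\}.$$
Every term is nonincreasing in $S$, and the value lies between $h(e\mid S)$ and $g(e\mid S)$. ∎

### 3.2 FSM with Value Queries

Let $|E|=d\ge2$ and $1\le r\le d$. A *profile* consists of $N$ monotone submodular functions $f_i:2^E\to[0,1]$ with $f_i(\emptyset)=0$. Put
$$f=\frac1N\sum_{i=1}^N f_i,\qquad \mathrm{OPT}=\max_{|S|\le r}f(S).$$
The profile has *narrowness* at most $\Lambda$ if $f_i(\{e\})\le\Lambda/r$ for all $i$ and $e$. A client then needs at least $r/\Lambda$ elements to reach value 1. Every profile has narrowness at most $r$.

A *protocol* is any randomized procedure that learns about the profile through value queries $(i,S)\mapsto f_i(S)$ and outputs at most $r$ elements. We count all queries, including those a client makes locally. Communication and other computation are unrestricted, and servers, agents, or contracts may all be trusted.

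## 4. Protecting the Selected Set

### 4.1 Threat Model

The adversary knows the profile and the protocol. Before the run it picks a set $B$ of at most $\beta N$ *bad* clients, which may then send arbitrary messages. It cannot bias the protocol's coins.

Our lower bounds need only the *mute attack*, in which bad clients follow the protocol as if their functions were zero.

### 4.2 Displacement as the Target

**Definition 1 (Displacement).** Let $S$ be the output without attack and $S'$ the output under an attack. The *displacement* of the attack is
$$\frac1r\max_{X\subseteq E}\big|\,\mathbb E|S\cap X|-\mathbb E|S'\cap X|\,\big|.$$

This is the share of the budget that the attack moves into or out of a target set $X$. Small displacement is a weak requirement, which strengthens our lower bounds. Our upper bounds are proved by coupling the two outputs directly.

Even with unlimited computation, the rate must shrink with $d/r$. The next statement is a client-level analogue of the soft-max bound in [12].

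**Proposition 1 (Limit for all protocols).** *Let $k\ge2$ be an integer and $N=\lfloor\log_k(d/r)\rfloor\ge1$. Suppose a protocol has $\mathbb E f(S)\ge\rho$ on all coverage profiles with narrowness at most 1 and $\mathrm{OPT}=1$. Then on one of them, a single mute client causes displacement at least $\rho-1/k$.*

*Proof.* Let $E$ consist of $[k]^N\times[r]$ and worthless padding. Draw $v\in[k]^N$ uniformly and set $A_i=\{(u,c):u_i=v_i\}$. Let $f_i(S)$ be the fraction of indices $c$ for which $S$ contains some $(u,c)\in A_i$. Then $\mathrm{OPT}=1$ and $f_i(S)\le|S\cap A_i|/r$.

Without attack, the average over $i$ of $\mathbb E|S\cap A_i|$ is therefore at least $\rho r$. If client $i$ is mute, the output is independent of $v_i$, so $\mathbb E|S'\cap A_i|\le r/k$. Some pair $(v,i)$ attains the claimed difference. ∎

### 4.3 The Entropy Protocol

Let $\mathbf p$ range over distributions on $E$, and let $\mathrm{KL}(\mathbf p)=\sum_e\mathbf p[e]\ln(d\,\mathbf p[e])$. Client $i$ uses the concave surrogate
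$$\varphi_i(\mathbf p)=\min_{R\subseteq E}\Big\{f_i(R)+r\sum_e\mathbf p[e]\,f_i(e\mid R)\Big\}.$$
It has three properties.

- **(P1)** It takes values in $[0,1]$, and at each $\mathbf p$ it has a supergradient $\mathbf g\in[0,r]^E$ with $\langle\mathbf g,\mathbf p\rangle\le1$.
- **(P2)** If $|O|=r$, then $\varphi_i(\mathbf 1_O/r)\ge f_i(O)$.
- **(P3)** The set formed by $r$ independent draws from $\mathbf p$ has expected value at least $(1-1/\mathrm e)\varphi_i(\mathbf p)$.

For (P1), the choice $R=E$ gives $\varphi_i\le1$, and we take $\mathbf g=rf_i(\cdot\mid R)$ at a minimizing $R$. Property (P2) follows from monotonicity and submodularity. For (P3), if $R$ is the set drawn so far, the next draw adds at least $(\varphi_i(\mathbf p)-f_i(R))/r$ in expectation.

Evaluating this surrogate by enumeration takes exponential time. For an explicit coverage function $f_i(S)=\sum_u w_u\mathbf 1[S\cap C_u\ne\emptyset]$, the client instead uses $\sum_uw_u\min\{1,r\,\mathbf p(C_u)\}$. It takes polynomial time and satisfies (P1)–(P3), the last because $1-\mathrm e^{-x}\ge(1-1/\mathrm e)\min\{1,x\}$. Facility location, the objective used in [1], becomes such a function after sorting each data point's similarities.

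Fix $\varepsilon\in(0,1)$ and $\tau=\varepsilon/\ln(\mathrm e d/r)$. Let $T$ be the least integer with
$$\delta\triangleq\frac{r^2(1+\ln T)}{2\tau T}\le\frac{\tau\varepsilon^2}2 .$$
Starting from $\mathbf y_0=\mathbf 0$, round $t=1,\dots,T$ has three steps.

1. *Broadcast* $\mathbf p_t\propto\exp(\mathbf y_{t-1}/\tau)$.
2. *Filter.* Each client sends a supergradient at $\mathbf p_t$. A message that is missing or violates the bounds in (P1) is replaced by zero.
3. *Average.* Let $\mathbf g_t$ be the mean message and $\mathbf y_t=\frac1t\sum_{s\le t}\mathbf g_s$.

The output consists of $r$ independent draws from $\bar{\mathbf p}=\frac1T\sum_t\mathbf p_t$. The protocol does not use $\beta$.

**Theorem 1 (Quality and integrity).** *For every profile and every attack at rate $\beta\ge0$, the entropy protocol has expected value at least $(1-1/\mathrm e)\mathrm{OPT}-\varepsilon-2\beta$. The displacement is at most $\sqrt{\beta/\tau}+\varepsilon$.*

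*Proof.* *Regret.* Let
$$V(\mathbf y)=\max_{\mathbf p}\{\langle\mathbf y,\mathbf p\rangle-\tau\mathrm{KL}(\mathbf p)\}=\tau\ln\Big(\frac1d\sum_e\mathrm e^{\mathbf y[e]/\tau}\Big).$$
The maximizer for $\mathbf y_{t-1}$ is $\mathbf p_t$. The entries of $\mathbf y_t-\mathbf y_{t-1}=(\mathbf g_t-\mathbf y_{t-1})/t$ lie in $[-r/t,r/t]$, so Hoeffding's lemma [22] gives
$$tV(\mathbf y_t)\le(t-1)V(\mathbf y_{t-1})+\langle\mathbf g_t,\mathbf p_t\rangle-\tau\mathrm{KL}(\mathbf p_t)+\frac{r^2}{2\tau t}.$$
Summing over $t$, every $\mathbf p$ satisfies
$$\frac1T\sum_t\big(\langle\mathbf g_t,\mathbf p-\mathbf p_t\rangle-\tau\mathrm{KL}(\mathbf p)+\tau\mathrm{KL}(\mathbf p_t)\big)\le\delta. \tag{1}$$

*Effect of bad clients.* Let $J=\frac1N\sum_i\varphi_i-\tau\mathrm{KL}$, defined from the true profile, and let $\mathbf p^*$ maximize it. A good client's message $\mathbf g$ satisfies $\varphi_i(\mathbf p^*)-\varphi_i(\mathbf p_t)\le\langle\mathbf g,\mathbf p^*-\mathbf p_t\rangle$. For a bad client the left side is at most 1, and the filter makes the right side at least $-1$. By (1) and concavity,
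$$J(\mathbf p^*)-J(\bar{\mathbf p})\le2\beta+\delta. \tag{2}$$

*Quality.* By (P2), $J(\mathbf p^*)\ge\mathrm{OPT}-\varepsilon$. Now (2), (P3), and $\delta\le\varepsilon/2$ give the value bound.

*Displacement.* The function $J$ is $\tau$-strongly concave in $\ell_1$. By (2), the total variation distance from $\bar{\mathbf p}$ to $\mathbf p^*$ is at most $\sqrt{(2\beta+\delta)/(2\tau)}\le\sqrt{\beta/\tau}+\varepsilon/2$. Without attack it is at most $\varepsilon/2$. The draws of the two runs can thus be coupled so that each pair differs with probability at most $\sqrt{\beta/\tau}+\varepsilon$. Changing one draw changes $|S\cap X|$ by at most one. ∎

### 4.4 The Committee Protocol

The second protocol is efficient for all submodular functions. Its only defense is that it consults few clients.

Fix $\varepsilon\in(0,1/2]$ and a narrowness bound $\Lambda$. Put $L=\lceil\Lambda\ln d/\varepsilon^2\rceil$ and $c_k=\frac1r(1-\frac1r)^{r-1-k}$ for $0\le k<r$. Then $\alpha\triangleq\sum_kc_k\in[1-1/\mathrm e,1]$.

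Start with $\mathbf p_1$ uniform. In round $t=1,\dots,L$, draw a client $i_t$ uniformly at random. It picks $k$ with probability $c_k/\alpha$, forms $R_t$ from $k$ independent draws from $\mathbf p_t$, and sends $\mathbf g_t=rf_{i_t}(\cdot\mid R_t)\in[0,\Lambda]^E$. Invalid messages count as zero. Set
$$\mathbf p_{t+1}[e]\propto\mathbf p_t[e]\,(1+\varepsilon\mathbf g_t[e]/\Lambda).$$
Finally, output $r$ independent draws from $\mathbf p_t$ for a uniformly random $t\le L$.

**Theorem 2 (Random committee).** *On profiles of narrowness at most $\Lambda$, this protocol makes at most $(d+1)L$ queries. Without attack, $\mathbb Ef(S)\ge(1-1/\mathrm e)\mathrm{OPT}-2\varepsilon$. Every attack at rate $\beta$ has displacement at most $\beta L$.*

*Proof.* The multiplicative-weights bound [18] states that, for each $e$,
$$\sum_t\langle\mathbf g_t,\mathbf p_t\rangle\ge(1-\varepsilon)\sum_t\mathbf g_t[e]-\frac{\Lambda\ln d}\varepsilon .$$
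Average over $e$ in an optimal set $O$ of size $r$. Since $\frac1r\sum_{e\in O}\mathbf g_t[e]\ge f_{i_t}(O)-f_{i_t}(R_t)$, we get
$$\frac1L\sum_t\mathbb E\big[\langle\mathbf g_t,\mathbf p_t\rangle+f_{i_t}(R_t)\big]\ge\mathrm{OPT}-2\varepsilon.$$
Given $\mathbf p_t$, let $u_k$ be the expected $f$-value of $k$ draws from it. The conditional expectation of the bracket telescopes:
$$\frac1\alpha\sum_kc_k\big(r(u_{k+1}-u_k)+u_k\big)=\frac{u_r}\alpha .$$
Hence $\mathbb Ef(S)\ge\alpha(\mathrm{OPT}-2\varepsilon)$. The attacked and attack-free runs coincide unless a bad client is drawn, which has probability at most $\beta L$. ∎

## 5. Analysis: The Trilemma

When $\Lambda$ is polynomial in $d$, the rates tolerated in Theorems 1 and 2 differ exponentially. We now show that this gap is unavoidable.

**Theorem 3 (Trilemma).** *Let $\varepsilon=1/K$ for an integer $K\ge10$. There is $\gamma=\gamma(\varepsilon)>0$ such that the following holds for all sufficiently large $d$, with $n=\lfloor d^{4/9}\rfloor$, $r=n^2$, and $N=Kn$. For every protocol making at most $2^{d^{1/8}}$ queries, there exist*

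- *a profile with narrowness at most $2n$ and $\mathrm{OPT}\ge1-3\varepsilon$,*
- *a set $B$ of at most $d^{-\gamma}N$ clients, and*
- *disjoint sets $X_0,X_1\subseteq E$,*

*with the following property. Let $S_1$ be the output without attack and $S_0$ the output when $B$ is mute. With probability at least $1-\varepsilon$, for both $w\in\{0,1\}$,*
$$|S_w\cap X_{1-w}|\le\varepsilon r,\qquad f(S_w)\le1-\exp\Big(-\frac{|S_w\cap X_w|}r\Big)+6\varepsilon. \tag{3}$$
*This holds even if the attacked run is told $B$.*

Thus the attack-free run obtains its value from $X_1$, the attacked run obtains its value from $X_0$, and each nearly avoids the other's set.

**Outline.** Each element has a level, and higher levels are rarer and more valuable. Section 5.2 builds two almost equal functions. Queries to the first reveal only the blocks $\{0,1\},\{2,3\},\dots$ of levels. Queries to the second reveal only $\{0\},\{1,2\},\{3,4\},\dots$. Most elements of a block have its lower level, so the first function leads a protocol to even levels and the second to odd levels.

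Section 5.3 places both functions inside every client. A query reaches the second when it contains enough elements shared with members of $B$. If $B$ takes part, the protocol cannot identify its members, and so its informative queries cannot avoid those elements. If $B$ is mute, the protocol cannot find those elements.

### 5.1 The Random Instance

For a small $\xi>0$, put
$$Z=K^3,\qquad \pi=\frac{\xi}{4KZ},\qquad q=\frac\varepsilon2,\qquad \beta_0=\frac{32\xi}{\varepsilon^3}.$$
Define $\Delta$ by $\xi^{-3\Delta}=1+\varepsilon$. Let $m$ be the least integer with $(1+\varepsilon)(1+\Delta)^{1-m}\le\varepsilon$.

Then $m=O_\varepsilon(\log(1/\xi))$. So there is $C=C(\varepsilon)\ge12$ with $\pi^{K+2}q^m\ge\xi^C$ for all small $\xi$. Set $\gamma=1/(20C)$ and $\xi=d^{-2\gamma}$. As $d\to\infty$ we have $\Delta\to0$, and for large $d$,
$$\pi^{K+2}q^m\ge2d^{-1/9},\qquad \xi\ge d^{-1/120},\qquad 2\beta_0\le d^{-\gamma}\le\varepsilon. \tag{4}$$

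Split the clients into $K$ groups of size $n$. Make all of the following choices independently.

1. Each element has *level* $j$ with probability $\pi q^j$ for $1\le j\le m$, and level 0 otherwise.
2. For each element and each group, with probability $\pi$ a uniformly random client of the group becomes an *owner* of the element.
3. Each element is *marked* with probability $\pi$.
4. Each client belongs to $B$ with probability $\beta_0$.

Let $E_j$ be the set of elements of level $j$. Let $X_0$ be the union of the positive even levels and $X_1$ the union of the odd levels. An element of level $j$ has *0-label* $\lfloor j/2\rfloor$ and *1-label* $\lceil j/2\rceil$.

The *mass* of a set is $\mu(S)=|S|/n$. The *slope* of $e\notin S$ in a function $h$ is $n\,h(e\mid S)$.

Call a probability *negligible* if it is $O(\exp(-d^{1/7}))$. We use the following form of Hoeffding's inequality [22].

**(H)** A sum of at most $Zn$ independent terms, each confined to an interval of length $3/n$, exceeds its mean by $\xi/2$ with probability at most $\exp(-\xi^2n/(18Z))$. By (4), this is negligible.

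### 5.2 Two Close Functions with Different Views

**Lemma 2 (Amplifier).** *The levels determine monotone submodular functions $h_0,h_1$, vanishing at $\emptyset$, such that:*

*(i) $h_0\succeq h_1$ and $h_0-h_1\le6\xi$.*

*(ii) All slopes are at most $1+\varepsilon$. Level-0 slopes equal $\varepsilon$. Level-$m$ slopes at sets of mass less than $Z$ are at least $1-\varepsilon$.*

*(iii) For each $w$ there is a function $\bar h_w\ge0$ determined by the $w$-labels with this property: given those labels, any fixed $S$ with $\mu(S)\le Z$ has $h_w(S)=\bar h_w(S)$ except with negligible probability.*

*Proof.* *A smoothed maximum.* For $a,b\ge0$ with $a+b>0$, define
$$M(a,b)=\begin{cases}a,&a\ge2b,\\ b,&b\ge2a,\\ \dfrac43(a+b)-\dfrac{3ab}{a+b},&\text{otherwise.}\end{cases}$$
In the middle region,
$$M_a=\frac43-\frac{3b^2}{(a+b)^2},\qquad M_{aa}=\frac{6b^2}{(a+b)^3},\qquad M_{ab}=-\frac{6ab}{(a+b)^3},$$
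and symmetrically for $b$. Hence $M$ is continuously differentiable, $0\le M\le a+b$, and its first derivatives lie in $[0,1]$. Off the two boundary rays, all its second derivatives are at most $8/(3(a+b))$.

Put $Q=a+b+\Delta M$ and $\Psi=Q^{1-3\Delta}$. For $u,v\in\{a,b\}$,
$$\Psi_{uv}=(1-3\Delta)\Delta Q^{-3\Delta}\Big(M_{uv}-\frac{3Q_uQ_v}Q\Big)\le0,$$
because $Q_u,Q_v\ge1$ and $Q\le\frac98(a+b)$ once $\Delta\le1/8$. So both first derivatives of $\Psi$ are positive and nonincreasing in both variables. Moreover, for large $d$,
$$\begin{aligned}\Psi_u&\le\xi^{-3\Delta}=1+\varepsilon&&\text{if }a+b\ge\xi,\\ \Psi_u&\ge(1-3\Delta)(2Z)^{-3\Delta}\ge1-\varepsilon&&\text{if }a+b\le Z+1.\end{aligned}\tag{5}$$

*The two functions.* Give an element of level $j\ge1$ the weight $(1+\Delta)^{j-m}/n$. Let $a(S)$ and $b(S)$ be the total weights of $S\cap X_0$ and $S\cap X_1$. Define
$$\begin{aligned}g_w(S)&=\varepsilon\mu(S\cap E_0)+\Psi\big(a(S)+\xi,\ b(S)+4w\xi\big)-\Psi(\xi,4w\xi),\\ \tilde g(S)&=g_0(S\setminus E_1)+\varepsilon\mu(S\cap E_1),\\ h_0&=\min\{\tilde g,\ g_0+\xi\},\qquad h_1=g_1 .\end{aligned}$$
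The properties of $\Psi$ make $g_0,g_1,\tilde g$ monotone submodular, with $g_0\succeq g_1$. By the choice of $m$, level-1 slopes in $g_0$ are at most $\varepsilon$. Together with submodularity, this gives $\tilde g\succeq g_0$.

Lemma 1 shows that $h_0$ is submodular and $\tilde g\succeq h_0\succeq g_0\succeq h_1$. Part (ii) now follows from (5). Part (i) follows from
$$h_0-h_1\le\xi+\Psi(\xi,4\xi)-\Psi(\xi,0)\le6\xi .$$

*The 0-labels.* Suppose that
$$\mu(S\cap E_1)\le\xi,\qquad 2b(S\setminus E_1)-a(S)\le\xi. \tag{6}$$
The first condition gives $h_0(S)=\tilde g(S)$. The second puts the argument of $M$ in its first region, where
$$Q=(1+\Delta)(a(S)+\xi)+b(S\setminus E_1).$$
For $k\ge1$, an element of level $2k$ or $2k+1$ adds the same amount $(1+\Delta)^{2k+1-m}/n$ to this expression. Elements of levels 0 and 1 each add $\varepsilon/n$ to $\tilde g$. The resulting formula depends only on the 0-labels. Let $\bar h_0$ be this formula, applied to all sets.

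*The 1-labels.* Suppose that
$$2a(S)-b(S)\le2\xi. \tag{7}$$
Then the argument of $M$ in $h_1(S)$ lies in the second region, where
$$Q=a(S)+\xi+(1+\Delta)(b(S)+4\xi).$$
Levels $2k-1$ and $2k$ now contribute equally. The resulting formula defines $\bar h_1$.

*Concentration.* Given the labels, levels remain independent. If a label covers two positive levels, the upper one is $q$ times as likely as the lower one and has $1+\Delta$ times its weight. If it covers only level $m$, that level is even for $w=0$ and odd for $w=1$.

Since $2q(1+\Delta)\le1$, the difference in (6) has nonpositive mean given the 0-labels. The same holds for (7) given the 1-labels. An element with 0-label zero has level 1 with probability at most $2\pi q$, so $\mu(S\cap E_1)$ has mean at most $\xi/2$. Now (H) proves (iii). ∎

### 5.3 Letting the Bad Clients Select the View

Fix a client $i$, and let $A_i$ be the set of elements it owns. Its function ignores all other elements, so in this subsection we take $S\subseteq A_i$.

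For $e\in A_i$, let $k_1(e)$ be the number of its other owners, and $k_0(e)$ the number of its other owners outside $B$. Put
$$P_w=\{e\in A_i:k_w(e)=0\},\qquad Y=\{e\in A_i:k_0(e)<k_1(e)\}.$$
Thus $P_w$ holds the elements that look unshared in run $w$, and $Y$ those shared with a member of $B$. Note that $P_1\subseteq P_0$. With $U=1+2\varepsilon$, define
$$\begin{aligned}H_w(S)&=(1+\varepsilon)\mu(S\cap P_w)+h_w(S\setminus P_w)+\frac{\varepsilon^2}n\sum_{e\in S}\big(K-k_w(e)\big),\\ G(S)&=\min\big\{U\mu(S),\ \ \varepsilon+H_0(S),\ \ \varepsilon+8\xi+H_1(S)\big\}.\end{aligned}$$
All slopes of $H_w$ lie in $[\varepsilon^2,U]$. They equal $U$ on $P_w$ and are at most $2\varepsilon$ on $E_0\setminus P_w$.

**Lemma 3 (Switch).** *The function $G$ is submodular, $G(\emptyset)=0$, and $U\mu\succeq G\succeq H_1$. Moreover,*
$$G(S)=\min\{U\mu(S),\ \varepsilon+8w\xi+H_w(S)\} \tag{8}$$
*holds in the following cases:*

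*(i) for $w=0$, if $\mu(S\cap Y)\le\xi$;*

*(ii) for $w=1$, if $\mu(S\setminus P_1)\le\varepsilon/2$ or $\mu(S\cap Y)\ge8\xi/\varepsilon^2$.*

*Proof.* We first compare $H_0$ with $H_1$. An element of $P_0$ has the largest possible slope $U$ in $H_0$. For $e\notin P_0$,
$$h_0(e\mid S\setminus P_0)\ge h_0(e\mid S\setminus P_1)\ge h_1(e\mid S\setminus P_1),$$
and $k_0(e)\le k_1(e)$. Hence $U\mu\succeq H_0\succeq H_1$. In both cases, if $e\in Y$, its slope in $H_0$ exceeds its slope in $H_1$ by at least $\varepsilon^2$. Two applications of Lemma 1 give the first claims.

(i) On $S\setminus Y$ we have $k_0=k_1$, so $(H_0-H_1)(S\setminus Y)\le6\xi$ by Lemma 2(i). Adding $S\cap Y$ raises this difference by at most $U\xi\le2\xi$. So the third term of $G(S)$ is at least the second.

(ii) Since $H_0(S)\ge U\mu(S\cap P_1)$, the first condition makes the second term of $G(S)$ at least the first. The other condition gives $H_0(S)-H_1(S)\ge8\xi$, which makes the second term at least the third. ∎

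To obtain the sharp curve $1-\mathrm e^{-\sigma}$, we also plant an optimum, as in [5, 6]. Let $O$ be the set of marked elements of level $m$, and put $z(S)=(1-\varepsilon)\mu(S\cap O)$. Let
$$\psi(z)=\begin{cases}\mathrm e^{-z},&z\le\varepsilon,\\ \mathrm e^{-\varepsilon}\max\{0,1+\varepsilon-z\},&z\ge\varepsilon.\end{cases}$$
This function is convex and nonincreasing, with $0\le\psi(z)\le\mathrm e^{-z}$. The function of client $i$ is
$$f_i(S)=\min\big\{1-\varepsilon,\ 1-\mathrm e^{z(S)-G(S)}\psi(z(S))\big\}. \tag{9}$$

**Lemma 4 (Validity).** *The functions (9) form a profile of narrowness at most $2n$. With probability $1-o(1)$, we have $\mathrm{OPT}\ge1-3\varepsilon$, $|B|\le d^{-\gamma}N$, and no two clients own more than $\sqrt n$ common elements.*

*Proof.* If $\mu(S)\ge Z$, then $G(S)\ge\varepsilon^2Z=1/\varepsilon$, and so $f_i(S)=1-\varepsilon$. All marginals vanish at such sets. It therefore suffices to check monotonicity and submodularity on sets of mass at most $Z$.

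On these sets, level-$m$ slopes in $G$ are at least $1-\varepsilon$. Hence $G-z$ is nonnegative, monotone, and submodular. Both $\mathrm e^{z-G}$ and $\psi(z)$ are then nonnegative, nonincreasing, and supermodular. Products of such functions $u,v$ keep these properties, because
$$-(uv)(e\mid S)=\big(-u(e\mid S)\big)v(S)+u(S\cup\{e\})\big(-v(e\mid S)\big)$$
and every factor on the right is nonnegative and nonincreasing in $S$. Truncation at $1-\varepsilon$ preserves monotone submodularity by Lemma 1. Also $f_i(\emptyset)=0$ and $f_i(\{e\})\le G(\{e\})\le2/n=2n/r$.

By (4), the expected number of elements of $O$ with $K$ owners is at least $2r$. With probability $1-o(1)$ there are at least $r$ of them, and we take the first $r$. Each client owns a $\mathrm{Bin}(r,1/n)$ number of these. So with probability $1-o(1)$, every client owns at least $(1-\varepsilon)n$ of them. Each client then has $z\ge1-2\varepsilon$, hence $\psi(z)\le3\varepsilon$ and value at least $1-3\varepsilon$.

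The last two claims follow from Chernoff bounds and a union bound. The mean of $|B|$ is $\beta_0N\to\infty$. Two clients share at most $2d^{1/9}$ elements in expectation, while $\sqrt n\sim d^{2/9}$. ∎

### 5.4 What Queries Reveal

Run 1 is the attack-free run, and run 0 is the run in which $B$ is mute. We associate a *view* with each.

- $\mathcal V_1$ consists of all owner sets and all 1-labels.
- $\mathcal V_0$ consists of $B$, all owner sets with the members of $B$ removed, and all 0-labels.

Call $\mathcal V_1$ *regular* if no two clients share more than $\sqrt n$ elements. Every $\mathcal V_0$ counts as regular.

**Lemma 5 (Predictable answers).** *There are functions $\bar f_i^{\,w}$ determined by $\mathcal V_w$ with this property: given a regular $\mathcal V_w$, any fixed query $(i,S)$ in run $w$ has answer $\bar f_i^{\,w}(S)$ except with negligible probability.*

*Proof.* For a mute client take the zero function. For any other client, the view determines $A_i$, $k_w$, and $P_w$. Replace $S$ by $S\cap A_i$. Let $\bar H_w$ be $H_w$ with $\bar h_w$ in place of $h_w$, and put
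$$\bar f_i^{\,w}(S)=\min\Big\{1-\varepsilon,\ 1-\exp\big(-\min\{U\mu(S),\ \varepsilon+8w\xi+\bar H_w(S)\}\big)\Big\}.$$
If $\mu(S)\ge Z$, both this value and the true answer equal $1-\varepsilon$. Assume now that $\mu(S)<Z$.

Marks are independent of the view. By (H), $z(S)\le\xi\le\varepsilon$ except with negligible probability. In that event, (9) becomes $\min\{1-\varepsilon,1-\mathrm e^{-G(S)}\}$. Lemma 2(iii), applied to $S\setminus P_w$, gives $H_w(S)=\bar H_w(S)$ except with negligible probability. It remains to establish (8).

*Run 0.* Given $\mathcal V_0$, the owner sets of different elements remain independent. A group that shows no owner of $e$ hides an owner in $B$ with probability at most $\pi/(1-\pi)\le2\pi$. So each $e\in S$ lies in $Y$ with probability at most $2K\pi=\xi/(2Z)$. By (H), the condition of Lemma 3(i) holds except with negligible probability.

*Run 1.* The set $B$ is independent of $\mathcal V_1$. If $\mu(S\setminus P_1)\le\varepsilon/2$, Lemma 3(ii) applies directly.

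Otherwise, assign each element of $S\setminus P_1$ to its lowest-indexed owner other than $i$. By regularity, each client $j$ receives $t_j\le\sqrt n$ elements. Then
$$|S\cap Y|\ge\sum_jt_j\mathbf 1[j\in B].$$
The right side is a sum of independent terms in $[0,\sqrt n]$, with mean at least $\beta_0\varepsilon n/2=16\xi n/\varepsilon^2$. By the Chernoff bound, it falls below half its mean with probability at most $\exp(-2\xi\sqrt n/\varepsilon^2)$. This is negligible by (4). Outside that event, Lemma 3(ii) applies. ∎

### 5.5 Proof of Theorem 3

*Simulation.* Run the protocol with the oracles $\bar f_i^{\,w}$, returning $\emptyset$ if it exceeds the query bound or the budget. Its queries and its output $\bar S_w$ depend only on $\mathcal V_w$ and the coins. This remains true if run 0 is told $B$, since $B$ is part of $\mathcal V_0$.

Apply Lemma 5 to each simulated query and take a union bound. Since $2^{d^{1/8}}\exp(-d^{1/7})\to0$, with probability $1-o(1)$ the real run follows the simulated one and $S_w=\bar S_w$.

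*Parity.* Given $\mathcal V_w$, an element lies in $X_{1-w}$ only if it has the upper level of a two-level block. These events are independent, and each has probability at most $q=\varepsilon/2$. Since $|\bar S_w|\le r$, Hoeffding's inequality gives $|\bar S_w\cap X_{1-w}|\le\varepsilon r$ with probability $1-o(1)$.

*Value.* Write $S=\bar S_w$. Let $G_i$ be the value of client $i$'s function $G$ at $S\cap A_i$, and set $G_i=0$ if $i$ is mute. As in Lemma 5, with probability $1-o(1)$ every non-mute client has $\mu(S\cap A_i)\ge Z$ or $z(S\cap A_i)\le\varepsilon$. In both cases $f_i(S)\le1-\mathrm e^{-G_i}$. Also $G_i\le2\varepsilon+H_w(S\cap A_i)$, with client $i$'s function $H_w$.

For each element, sum the slope bounds for $H_w$ over its non-mute owners.

- A level-0 element with one such owner gives at most $U\le2$.
- A level-0 element with several lies in none of their sets $P_w$, so it gives at most $2\varepsilon K=2$.
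- An element of positive level gives at most $KU=K+2$.

Since $Nn=Kr$, it follows that
$$\frac1N\sum_iG_i\le2\varepsilon+\frac{2|S|+K|S\cap(X_0\cup X_1)|}{Kr}\le5\varepsilon+\frac{|S\cap X_w|}r .$$
By concavity of $1-\mathrm e^{-x}$, the non-mute clients contribute at most $1-\exp(-|S\cap X_w|/r)+5\varepsilon$ to $f(S)$. The true functions of the mute clients add at most $|B|/N\le\varepsilon$. This gives (3).

*Fixing the instance.* All these events, and those of Lemma 4, hold together with probability $1-o(1)$ over the instance and the coins. By averaging, some instance has the properties in Lemma 4 and satisfies (3) with probability at least $1-\varepsilon$ over the coins. ∎

**Remark (why safe aggregates do not help).** The attacked run knows who the bad clients are and may discard them. Every aggregate it forms can then be safe in the sense of [1], and the output is still replaced. Its quality need not drop. The theorem is a worst-case statement, and the profile is constructed together with $B$.

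### 5.6 The Tolerable Byzantine Rate

**Corollary 1 (Exact trade-off).** *In the setting of Theorem 3, if the mute attack has displacement at most $\sigma$, then*
$$\mathbb Ef(S_1)\le1-\mathrm e^{-\sigma}+9\varepsilon,\qquad\text{while}\qquad\mathrm{OPT}\ge1-3\varepsilon.$$
*In particular, a guarantee of $(1-1/\mathrm e)\mathrm{OPT}-\varepsilon$ forces $\sigma\ge1-33\varepsilon$.*

*Conversely, for each $\sigma\in[0,1]$, a polynomial-time protocol has attack-free ratio $1-\mathrm e^{-\lfloor\sigma r\rfloor/r}$ and displacement at most $\sigma$ at every rate.*

*Proof.* By (3), $\mathbb E|S_0\cap X_1|\le2\varepsilon r$, so $\mathbb E|S_1\cap X_1|\le(\sigma+2\varepsilon)r$. By (3) and Jensen's inequality,
$$\mathbb Ef(S_1)\le1-\mathrm e^{-\sigma-2\varepsilon}+7\varepsilon\le1-\mathrm e^{-\sigma}+9\varepsilon.$$
The stated guarantee then gives $\mathrm e^{-\sigma}\le1/\mathrm e+12\varepsilon$, and hence $\sigma\ge1-33\varepsilon$.

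For the converse, stop greedy after $\lfloor\sigma r\rfloor$ steps. The ratio is the standard one [4]. Both outputs have at most $\sigma r$ elements, so the displacement is at most $\sigma$. ∎

To state the overall picture, consider all instances with $d$ elements and narrowness at most $\Lambda$, for any $r$ and $N$. Call a protocol *accurate* if its attack-free expected value is at least $(1-1/\mathrm e)\mathrm{OPT}-0.01$ on all of them. Say that it *tolerates* $\beta$ if every attack at rate $\beta$ on these instances has displacement at most $1/4$.

**Corollary 2 (Tolerable rate).** *There are absolute constants $c,\gamma'>0$ such that, for large $d$ and all $1\le\Lambda\le d$, the best rate tolerated by an accurate protocol is as follows.*

| Client functions | Resources | Best tolerated rate |
|---|---|---|
| Monotone submodular | Unlimited | $\Theta(1/\log d)$ |
| Explicit coverage or facility location | Polynomial time | $\Theta(1/\log d)$ |
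| Monotone submodular | $\mathrm{poly}(d,N)$ value queries | Between $c/(\Lambda\log d)$ and $(\Lambda\log d)^{-\gamma'}$ |

*Proof.* The positive results are Theorem 1 with $\varepsilon=0.01$ and Theorem 2 with $\varepsilon=0.005$. Proposition 1 with $r=1$ and $k=4$ gives displacement above $1/4$ at rate $1/\lfloor\log_4d\rfloor$. This bound applies to all three rows. It also proves the upper bound in the third row when $\Lambda<\log^9d$.

Suppose $\Lambda\ge\log^9d$. Apply Theorem 3 with $\varepsilon=0.01$ on $d_0=\lfloor\Lambda\rfloor$ elements, and pad with worthless elements up to size $d$. The narrowness is at most $2d_0^{4/9}\le\Lambda$. The query allowance $2^{d_0^{1/8}}$ eventually exceeds any fixed polynomial in $d$ and $N$. By Corollary 1, an accurate protocol has displacement above $1/4$ at rate $d_0^{-\gamma}\le(\Lambda\log d)^{-\gamma/2}$. ∎

## 6. Conclusions

The count-based principle of DeFSM extends from single aggregates to the selected set, up to a Byzantine rate of order $1/\log d$. For explicit coverage and facility-location objectives, the extension is efficient. For general submodular objectives given by value oracles it is not, even with a trusted server and perfect detection of bad clients. There, random committees achieve the best worst-case rate up to a constant factor in the exponent.

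Two questions remain open. The first is the exact exponent in the third row of Corollary 2. The second is whether the trilemma persists, under a complexity assumption, for functions with short explicit descriptions.
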